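# The Largest Concept Classes Learnable from a Given Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The *coverage* of a learning algorithm counts the concepts it learns from a sample of a given size. Coverage has been studied under the uniform distribution, where rote memorization is hard to beat. This paper determines the maximal coverage in the distribution-free model, that is, the size of the largest class that is PAC learnable from $m$ examples. For $n$ Boolean features, $m=2^{o(n)}$, $\epsilon\le 1/6$ and $\epsilon m\to\infty$, the answer is $2^{(2e+o(1))\epsilon mn}$. Memorization reaches only the square root of this number. The optimum is attained by Multi-Cliques, an algorithm built on the cliques of a sparse random hypergraph. These give nearly $(N/d)^d$ concepts on $N$ instances that are asymptotically no harder to learn than the $2^d$ concepts on $d$ known instances. The same construction determines the maximal coverage in active learning and in agnostic learning.

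## 1 Introduction

Most work in the PAC model [Valiant 84] fixes a concept class and asks how many examples it requires. Rivest [Rivest 87] named the identification of the largest learnable class as a goal of the field. Dietterich [Dietterich 89] made this goal quantitative by fixing the sample size $m$ and counting the concepts that an algorithm learns.

Almuallim and Dietterich [Almuallim and Dietterich 94] called this count the coverage and studied it under the uniform distribution. They found that very high coverage is achieved by Large-Ball, which memorizes the sample and otherwise follows a default concept. Indeed, by their upper bound, its coverage has an asymptotically optimal logarithm when $\epsilon$ is fixed and $m$ is small compared with the number $N$ of instances.

Rivest's question, however, belongs to the distribution-free model, in which a concept must be learned under every distribution. Three questions arise there:

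1. How large is the largest class learnable from $m$ examples?
2. What class and algorithm attain this size?
3. Is memorization still essentially optimal?

Known results give only the order of magnitude of the logarithm of the answer. A learnable class has VC dimension $O(\epsilon m)$ [Ehrenfeucht et al. 89], which is sufficient up to a constant factor [Hanneke 16], and Sauer's lemma converts dimension into size. The classes that meet Sauer's bound, however, need not be the easiest classes of their dimension. The standard example, the ball of radius $d$, needs twice as many examples as the class of all concepts on $d$ instances.

We show that one class can be extremal in both respects. It has $(N/d)^{(1-o(1))d}$ concepts, yet under every distribution a vanishing fraction of the sample reduces the learning problem to one on $d$ instances (Theorem 3). It follows that the maximal coverage is

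$$(N/m)^{(2e+o(1))\epsilon m}$$

whenever $\epsilon\le1/6$, $\epsilon m\to\infty$ and $1/\epsilon=(N/m)^{o(1)}$ (Theorem 4). Large-Ball attains half of this exponent, although it becomes optimal at the opposite extreme of very small $\epsilon$ (Section 5). Theorem 3 also yields the maximal coverage when the learner selects its examples and when the labels are arbitrarily noisy (Section 6). We know of no earlier determination of these exponents.

The closest earlier construction is that of [Bukh and Goaoc 19], who used sparse random simplicial complexes to obtain rapidly growing set systems with few traces on small sets. Our class is of the same kind, and the new part is the algorithm that localizes its members under an unknown distribution. The idea of enclosing a clique in a slightly larger near-clique comes from the container method [Balogh et al. 15], [Saxton and Thomason 15]. Filtering by sampled neighborhoods goes back to the clique tester of [Goldreich et al. 98].

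## 2 Definitions and Notation

Let $U$ be a set of $N$ instances; with $n$ Boolean features, $N=2^n$. A *concept* is a subset of $U$, identified with its indicator function. A *sample* of $c$ consists of instances drawn independently from a distribution $D$ and labeled by $c$. The *error* of a hypothesis $h\subseteq U$ is $D(h\triangle c)$. Algorithms may toss coins and may return any hypothesis.

An algorithm *learns* $c$ if, for **every** $D$, it returns from $m$ examples a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. Its *coverage* is the number of concepts it learns. We write $\mathrm{Cov}$ for the maximal coverage, given $N,m,\epsilon,\delta$. Thus $\mathrm{Cov}$ is the size of the largest class that is PAC learnable with these parameters.

Asymptotic statements refer to sequences of parameter values with $N>m$. The parameter $\delta\in(0,1)$ is constant unless we say that it tends to 0.

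A *partial hypothesis* is a map $g:U\to\{0,1,?\}$. Given $d$, $D$ and $c$, the *core* of $g$ consists of the $d$ most probable instances marked "?", or all of them if there are fewer. The *defect* of $g$ is the total probability of the instances that $g$ labels wrongly and the instances outside the core that it marks "?".

A *Poisson sample* of intensity $\mu$, where $\mu$ is a finite measure on $U$, consists of independent draws from $\mu/\mu(U)$ whose number is Poisson with mean $\mu(U)$. The numbers of occurrences of the instances $x$ are then independent Poisson variables with means $\mu(x)$. We call $\mu(A)$ the *weight* of $A$. In set expressions, a sample stands for its set of distinct instances.

Standard inequalities and two elementary calculations are collected in the appendix.

## 3 Upper Bounds on Coverage

The first bound is the classical argument from shattering [Ehrenfeucht et al. 89], with the constant found in [Devroye et al. 96, Chapter 14].

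**Theorem 1** *Let $\epsilon\le1/6$ and $\epsilon m\to\infty$. The class learned by any algorithm has VC dimension at most $(2e+o(1))\epsilon m$. Hence*
$$\ln \mathrm{Cov}\le(2e+o(1))\,\epsilon m\ln\frac{N}{\epsilon m}.$$

**Proof:** Fix $0<\lambda<1/20$ and let $d=\lceil(1+\lambda)2e\epsilon m\rceil$, which is eventually at most $m$. Suppose that the class shatters $d+1$ instances. Give $d$ of them probability $1/m$ each, give the remaining probability to the last, and choose a target whose labels on them are uniformly random.

The number $Y$ of the first $d$ instances that the sample misses has mean $(1+o(1))d/e$. Its variance is at most $d$, since the misses are negatively correlated. Given the sample and the coins, the number of mistakes on these instances is binomial with parameters $Y$ and $1/2$. With probability tending to 1, the error is therefore at least $(1-o(1))d/(2em)>\epsilon$, a contradiction. The bound on the size follows from Lemma 5(a). □

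A better bound holds when $\epsilon$ is very small. It combines the relation between error and one-inclusion density [Daniely and Shalev-Shwartz 14] with a counting idea of [Haussler 95].

**Theorem 2** *Let $\epsilon\le1/6$, $\epsilon m\to\infty$ and $\delta\to0$. Then*
$$\ln \mathrm{Cov}\le(e+o(1))\,\epsilon m\left(\ln\frac2\epsilon+2\ln\frac{eN}{m}\right).$$

**Proof:** Fix an instance $x_0$, and let $C$ be any set of learned concepts that agree at $x_0$. For $W\subseteq U\setminus\{x_0\}$, let $C_W$ be the set of their restrictions to $W$. Let $E_W$ count the pairs in $C_W$ that differ at exactly one instance. We claim that for $|W|\le m$,
$$E_W\le\rho\,|C_W|,\qquad\text{where }\rho=\left\lceil\frac{\epsilon m}{(1-1/m)^m-2\delta}\right\rceil=(e+o(1))\epsilon m.\tag{1}$$

Give each instance of $W$ probability $1/m$, and give the rest to $x_0$. Run the algorithm on all members of $C_W$ with the same instances and coins. Consider a pair differing only at $x$. With probability at least $(1-1/m)^m-2\delta$, the instance $x$ is not drawn and both runs succeed. The two runs then return the same hypothesis, so one of them makes a mistake at $x$. Charge the pair to this mistake. No mistake is charged twice, and a successful run makes at most $\epsilon m$ mistakes on $W$. Taking expectations gives (1).

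By Theorem 1 and Lemma 5(b), every $W$ satisfies $E_W\le d|C_W|$ for an integer $d=(2e+o(1))\epsilon m\le m$. Also,
$$E_W=\sum_{x\in W}\big(|C_W|-|C_{W\setminus\{x\}}|\big).$$
Let $\Pi(w)=\max_{|W|=w}|C_W|$. It follows that $\Pi(w)/\Pi(w-1)$ is at most $w/(w-\rho)$ for $\rho<w\le m$, and at most $w/(w-d)$ for $w>m$. Multiplying, and using $\rho\ge e\epsilon m$, we get
$$|C|\le2^\rho\binom m\rho\binom Nd\Big/\binom md\le\left(\frac2\epsilon\right)^{\rho}\left(\frac{eN}m\right)^d.$$
We may choose $C$ to contain at least half of the learned concepts, which proves the theorem. □

## 4 The Multi-Cliques Learning Algorithm

Can the bound of Theorem 1 be attained?

On $d$ known instances, a learner can guess the unseen labels and get half of them right, for an error of about $d/(2em)$. If the target has $d$ positive instances in unknown places, the unseen ones are all misclassified, and the error doubles. To attain the bound, we would like to leave the positive instances almost free to lie anywhere, and still be able to list those that matter before seeing them. The next theorem says that this is possible.

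**Theorem 3** *For every $0<\gamma<1$ there are $a>0$ and $d_0$ with the following property. Let $d\ge d_0$, $N\ge d_0d$ and $1\le s\le d(N/d)^a$. Then there are a class $\mathcal C$ of at least $(N/d)^{(1-\gamma)d}$ concepts and an algorithm, Locate, such that for every $c\in\mathcal C$ and every $D$, Locate returns from $s$ examples a partial hypothesis of expected defect at most $\gamma d/s$.*

We divide $U$ into blocks and place a clique of constant size $b$ in each block. Choose an integer $k\ge3$ with
$$(1+\gamma/4)^{k-1}>32k/\gamma.\tag{2}$$
Then let $b$ be sufficiently large in terms of $\gamma$ and $k$, and put
$$b'=\lceil(1+\gamma/4)b\rceil,\qquad \beta=\frac{\gamma b}{4\binom bk},\qquad \Delta=\frac4\beta\le\frac{16\,b^{k-1}}{\gamma\,k!},$$
$$\ell=\ln^2b,\qquad t=\lceil\sqrt b\,\rceil,\qquad \eta_j=\ell^{\,2j-4k}\quad(0\le j\le k).$$
In Lemmas 1–4, implied constants depend only on $\gamma$ and $k$.

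A *$k$-graph* is a family of $k$-element sets, called *edges*. A *clique* is a set all of whose $k$-element subsets are edges.

**Lemma 1** *Let $Q$ be sufficiently large in terms of $b$, and let $R\le Q^{\beta/(3k)}$. There is a $k$-graph on $Q$ points that has at least $Q^{(1-\gamma/2)b}$ cliques of size $b$, and in which every set of $v\le R$ points contains at most $\Delta v$ edges.*

**Proof:** Let $p$ be the power of 2 in $[Q^{-\beta},2Q^{-\beta})$. For large $Q$ we have $R^kp\le Q^{-\beta/2}$. Make each $k$-set an edge independently with probability $p$. A given $b$-set $c$ is a clique with probability $p^{\binom bk}\ge Q^{-\gamma b/4}$.

Condition on this event. The probability that some set of $v\le R$ points contains at least $3v/\beta$ edges that are not subsets of $c$ is at most
$$\sum_{v=1}^{R}Q^v(v^kp)^{\lceil3v/\beta\rceil}\le\sum_{v\ge1}Q^{-v/2}\le\frac12.$$
A set of $v$ points contains at most $\frac vb\binom bk\le v/\beta$ edges that are subsets of $c$. So the required sparsity holds with conditional probability at least $1/2$.

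Sum over $c$. The number of $b$-cliques, counted as zero when sparsity fails, has expectation at least $\frac12\binom QbQ^{-\gamma b/4}$. This exceeds $Q^{(1-\gamma/2)b}$ for large $Q$. □

For the next three lemmas, fix such a $k$-graph on a block $V$, with an integer $R\ge b^4$. Fix also a finite measure $\mu$ on $V$ and a target clique $c$ of size $b$. A *conflict* is a $k$-tuple of distinct points that do not form an edge. The *excess* of $A\subseteq V$ is
$$\mathrm{ex}(A)=\min_{|B|\le b'}\mu(A\setminus B).$$

The first step is to show that few conflicts force a small excess.

**Lemma 2** *Let $A_1\supseteq\dots\supseteq A_k$ have positive weight, with $\mu(x)\le\ell$ for all $x\in A_1$. Let $P_j$ be $\mu$ conditioned on $A_j$. If a tuple drawn from $P_1\times\dots\times P_k$ is a conflict with probability at most $4\ell^{-2k}$, then $\mathrm{ex}(A_k)\le b'/\ln b$.*

**Proof:** Otherwise $\mathrm{ex}(A_j)>b'/\ln b$ for every $j$. Let $w_j>0$ be the $b'$-th largest point weight in $A_j$. Define a probability distribution on $A_j$ by
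$$P_j'(x)=\frac{\min(\mu(x),w_j)}{b'w_j+\mathrm{ex}(A_j)}.$$
Then $P_j'(x)\le1/b'$. Since $\mu(A_j)\le\ell b'+\mathrm{ex}(A_j)$, we also have
$$P_j'(x)\le\frac{\mu(A_j)}{\mathrm{ex}(A_j)}P_j(x)\le(1+\ell^{3/2})P_j(x).$$

Under $P_1'\times\dots\times P_k'$, a conflict has probability at most $4(1+\ell^{3/2})^k\ell^{-2k}$, and a repeated point has probability at most $k^2/b'$. For large $b$, the tuple is therefore an edge with probability at least $1/2$.

A distribution bounded by $1/b'$ is a mixture of uniform distributions on $b'$-sets. Hence there are $b'$-sets $W_1,\dots,W_k$ such that at least half of the tuples in $W_1\times\dots\times W_k$ are edges. Their union has at most $kb'\le R$ points, so
$$\frac{(b')^k}{2\,k!}\le\Delta kb'.$$
This gives $(b'/b)^{k-1}\le32k/\gamma$, contrary to (2). □

We now need to find such sets from examples, without losing much of $c$. The procedure in Figure 1 first reduces the candidates to a set whose weight is polynomial in $b$. It then filters them $k$ times.

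The first reduction uses the following ordering. For $Z\subseteq V$ with $|Z|\le R$, list the points of $Z$ by repeatedly removing a point that lies in the fewest edges of the remaining set. Break ties by a fixed order on $V$. By sparsity, each point is the first point of at most $k\Delta$ edges inside $Z$. Say that $u$ *names* $x\ne u$ in $Z$ if $x$ belongs to an edge inside $Z$ whose first point is $u$. A point names at most $k^2\Delta$ others.

> **Procedure Enclose**
>
> The input consists of $K=k(k-1)+3$ independent labeled Poisson samples of intensity $\mu$, called $S,S',S''$ and $S_{ij}$ ($1\le i,j\le k$, $i\ne j$). To *give up* is to set $A=\emptyset$ and go to Step 5.
>
> 1. If $|S|\ge R$, let $F=\emptyset$. Otherwise let $F$ consist of the points $x\notin S$ that some positive example of $S$ names in $S\cup\{x\}$.
> 2. Let $A_0=F\setminus S'$.
> 3. For $j=1,\dots,k$:
>    - For each $i<j$, list the first $t$ examples of $S_{ij}$ that lie in $A_i$. For each $i>j$, list the first $t$ positive examples of $S_{ij}$ that lie in $A_0$. If there are too few, give up.
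>    - Read these lists in parallel as $t$ tuples with the $j$-th place empty. Let $A_j$ consist of the points $x\in A_{j-1}$ that complete at most $2\eta_jt$ of them to conflicts.
> 4. If more than $b^2$ examples of $S''$ lie in $A_k$, counting repetitions, give up. Otherwise let $A=A_k$.
> 5. Return "?" on $A$, 1 on the positive examples of $S$ and $S'$, and 0 elsewhere.

Figure 1: The Procedure Enclose for One Block.

**Lemma 3** *We have $E[\mu(F)]\le b^{k+1}$ and $E\big[\mu(c\setminus(S\cup F))\,\mathbf 1_{|S|<R}\big]\le k$.*

**Proof:** The probability that $x$ occurs exactly once in $S$ is $\mu(x)$ times the probability that it is absent. The other points occur independently. So for every $f\ge0$,
$$E\sum_{x\notin S}\mu(x)f(x,S\cup\{x\})=E\sum_{x\text{ occurs once in }S}f(x,S).\tag{3}$$

First let $f(x,Z)$ indicate that $|Z|\le R$ and some point of $c$ names $x$ in $Z$. The sum on the right is at most $bk^2\Delta\le b^{k+1}$, which gives the first bound.

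Next let $f(x,Z)$ indicate that $|Z|\le R$, $x\in c$, and no point of $c$ names $x$ in $Z$. If $|c\cap Z|\ge k$, then the first point of $c\cap Z$ names all the others, because $c$ is a clique. The sum on the right is thus always less than $k$, which gives the second bound. □

Define the *loss* of Enclose to be
$$\Lambda=\mu\big(c\setminus(S\cup S'\cup A)\big)+\mathrm{ex}(A).$$
The first term is the weight of the wrongly labeled points.

**Lemma 4** *For every $\mu$, $E[\Lambda^2]\le9b^4$. If $\mu(V)\le R/b$, then $E[\Lambda]\le3b/\ln b$.*

**Proof:** The first term of $\Lambda$ is at most $\mu(c\setminus S)$, whose $L^2$ norm is at most $\sum_{x\in c}\mu(x)e^{-\mu(x)/2}\le b$. The second is at most $\mu(A)$. Suppose that Step 4 is reached with $\mu(A_k)=z$. If $z\le2b^2$, then $\mu(A)^2\le4b^4$. Otherwise, by Lemma 6, the conditional expectation of $\mu(A)^2$ is at most $z^2e^{-z/8}\le 35\le4b^4$. Thus $\Lambda$ has $L^2$ norm at most $b+2b^2\le3b^2$.

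Now assume $\mu(V)\le R/b$. Call an event *rare* if its probability is $O(b^{-3})$. Outside a rare event,
$$|S|<R,\qquad\mu(A_0)\le b^{k+4},\qquad\mu(x)\le\ell\ \text{ for all }x\in A_0.\tag{4}$$
Indeed, the first condition fails with probability at most $(e/b)^R$, by Lemma 6. The second fails with probability at most $b^{-3}$, by Lemma 3. For the third, $F$ has at most $\mu(F)$ points of weight above $\ell$, and each avoids $S'$ with probability at most $e^{-\ell}$. So it fails with probability at most $b^{k+1}e^{-\ell}$.

Condition on an outcome of Steps 1 and 2 that satisfies (4), and let $c_0=c\cap A_0$. Then
$$\Lambda\le\mu(c\setminus(S\cup F))+\Lambda',\qquad\text{where }\Lambda'=\mu(c_0\setminus A)+\mathrm{ex}(A).$$

**Claim:** Outside a rare event, $\Lambda'\le2b/\ln b$.

If $\mu(c_0)<1$, the first round of Step 3 finds enough positive examples with probability at most $1/t!$. Otherwise the procedure gives up, and $\Lambda'<1$. So assume $\mu(c_0)\ge1$.

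Consider first an *ideal run* of Step 3, in which each $S_{ij}$ is extended to an infinite sequence of independent draws. Let $P$ be $\mu$ conditioned on $c_0$, and let $P_i$ be $\mu$ conditioned on $A_i$. Let $q_j$ be the probability of a conflict under $P_1\times\dots\times P_j\times P^{k-j}$. We show by induction that, outside a rare event,
$$P(A_j)\ge1-5j/\ell^2\qquad\text{and}\qquad q_j\le4\eta_j.\tag{5}$$
For $j=0$ we have $P(A_0)=1$, and $q_0=0$ because $c$ is a clique.

Suppose that (5) holds through round $j-1$, and condition on those rounds. The $t$ tuples of round $j$ are independent and identically distributed. Let $f_j(x)$ be the probability that $x$ completes one such tuple to a conflict. Then
$$\int f_j\,dP=q_{j-1}.$$
Let $X_j$ be the set of $x\in A_0$ for which the observed fraction of conflicts differs from $f_j(x)$ by more than $\eta_j$. Hoeffding's inequality and (4) give
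$$E[\mu(X_j)]\le2b^{k+4}e^{-2t\eta_1^2}.$$
For large $b$ we have $t\eta_1^2\ge b^{1/3}$. Hence $\mu(X_j)\le\eta_1/2$ outside a rare event.

A point of $A_{j-1}\setminus A_j$ either lies in $X_j$ or has $f_j(x)>\eta_j$. By Markov's inequality and $\mu(c_0)\ge1$,
$$P(A_{j-1}\setminus A_j)\le\frac{\eta_1}2+\frac{q_{j-1}}{\eta_j}\le\frac5{\ell^2}.$$
This proves the first part of (5). It also shows that $\mu(A_j)\ge1/2$, so $P_j$ is defined and $P_j(X_j)\le\eta_1$. On $A_j\setminus X_j$ we have $f_j\le3\eta_j$. Therefore $q_j=\int f_j\,dP_j\le4\eta_j$, which completes the induction.

By (4), $\mu(c_0)\le\ell b$. So (5) and Lemma 2 give
$$\mu(c_0\setminus A_k)+\mathrm{ex}(A_k)\le\frac{5kb}{\ell}+\frac{b'}{\ln b}\le\frac{2b}{\ln b}.$$

The actual run returns this same set $A_k$ unless it gives up. If $\mu(c_0)<b/\ell$, giving up leaves $\Lambda'<b/\ell$, which is harmless. If $\mu(c_0)\ge b/\ell$, then as long as (5) holds, every set sampled in Step 3 has weight at least $b/(2\ell)\ge2t$. Moreover, $\mu(A_k)\le(\ell+1)b'$. By Lemma 6, giving up in Step 3 or Step 4 is then rare. This proves the claim.

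By the Cauchy–Schwarz inequality, the rare events contribute at most $3b^2\cdot O(b^{-3/2})$ to $E[\Lambda]$. Lemma 3 and the claim now give
$$E[\Lambda]\le k+\frac{2b}{\ln b}+O(\sqrt b)\le\frac{3b}{\ln b}.\qquad□$$

**Proof of Theorem 3:** Let
$$r=\lfloor d/b'\rfloor,\qquad Q=\lfloor N/r\rfloor,\qquad R=\lceil b^4\max(1,s/d)\rceil,\qquad a=\frac\beta{4k}.$$
Choose $d_0$ large in terms of $b$. Since $Q\ge N/d$ and $R\le2b^4(N/d)^a$, Lemma 1 applies. Place a copy of its $k$-graph on each of $r$ disjoint blocks of $Q$ instances. Let $\mathcal C$ consist of the unions of one $b$-clique from each block. For large $b$ and $d_0$ we have $br\ge(1-\gamma/2)d$, so
$$|\mathcal C|\ge Q^{(1-\gamma/2)br}\ge(N/d)^{(1-\gamma)d}.$$

Locate draws $K$ independent Poisson numbers of mean $s/(2K)$. If their sum exceeds $s$, it labels every instance 0. By Chebyshev's inequality, this has probability at most $2/s$. Otherwise it cuts samples of these lengths from its input, runs Enclose in every block, and labels the instances outside the blocks 0.

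The defect never exceeds 1. At an additive cost of $2/s$, we may therefore treat the samples as independent Poisson samples of intensity $\mu=sD/(2K)$. Since $rb'\le d$, the defect is at most $2K/s$ times the sum of the losses of the blocks.

At most $sb/R\le d/b^3$ blocks have weight above $R/b$. By Lemma 4, each of these has expected loss at most $3b^2$, and every other block has expected loss at most $3b/\ln b$. The expected defect is thus at most
$$\frac{2K}s\left(\frac{3d}b+\frac{3d}{\ln b}\right)+\frac2s.$$
Since $K$ does not depend on $b$, this is at most $\gamma d/s$ for large $b$ and $d_0$. □

Figure 2 gives the complete algorithm.

> **Algorithm Multi-Cliques** (*Sample*, $\epsilon$, $\delta$)
>
> 1. Let $d=\lfloor(1-4\lambda)2e\epsilon m\rfloor$, $s=\lfloor\lambda m\rfloor$ and $\gamma=\lambda^2\delta/12$.
> 2. Run Locate on the first $s$ examples.
> 3. Give each instance marked "?" its observed label if it occurs among the other $m-s$ examples.
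> 4. Label the remaining instances marked "?" by pairwise independent fair coins.

Figure 2: The Multi-Cliques Algorithm. The Slack $0<\lambda<1/4$ Is a Constant.

**Theorem 4** *Let $\epsilon\le1/6$, $\epsilon m\to\infty$ and $\ln(1/\epsilon)=o(\ln(N/m))$. Then*
$$\ln\mathrm{Cov}=(2e+o(1))\,\epsilon m\ln\frac Nm.$$

**Proof:** The upper bound is Theorem 1. For the lower bound, fix $\lambda$ and consider Multi-Cliques. We have $d\to\infty$, $N/d\ge N/m\to\infty$ and $s/d=O(1/\epsilon)=(N/d)^{o(1)}$. So Theorem 3 eventually applies.

Let $c\in\mathcal C$. The expected defect is at most $\gamma d/s$, which is eventually at most $\lambda\delta\epsilon/2$. So the defect is at most $\lambda\epsilon$ with probability at least $1-\delta/2$.

Condition on the output of Locate. By Lemma 7, the error on the core has mean at most
$$\frac d{2e(m-s)}\le(1-3\lambda)\epsilon$$
and variance at most $d/(m-s)^2=o(\epsilon^2)$. The error outside the core is at most the defect. Hence the total error is at most $\epsilon$ with probability at least $1-\delta/2-o(1)$.

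Thus Multi-Cliques eventually learns all of $\mathcal C$, and its coverage is at least $(N/m)^{(1-\gamma)d}$. Letting $\lambda\to0$ proves the theorem. □

If $N=2^n$ and $m=2^{o(n)}$, the last hypothesis of Theorem 4 follows from $\epsilon m\to\infty$. This gives the formula in the abstract.

For fixed $\lambda$ and $\delta$, Multi-Cliques can be made to run in time polynomial in $n$ and $m$, given a built-in table of polynomial size. The proof of Lemma 1 needs only $\big(\binom bk+\lceil3R/\beta\rceil\big)$-wise independence. So the edges can be specified by a polynomial of degree $O(m)$ over a binary field of size $2^{O(n)}$: a $k$-set is an edge when the first $\log_2(1/p)$ bits of its value vanish. Membership in $F$ and in each $A_j$ is then decided by $m^{O(k)}$ edge tests. The Poisson numbers need only be sampled to within total variation $o(1)$, and a random affine parity of the features supplies the coins of Step 4.

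## 5 The Large-Ball Algorithm

Large-Ball agrees with the sample and follows a default concept elsewhere. Call an instance an *exception* if the target and the default differ there.

**Theorem 5** *Let $\epsilon\le1/6$ and $\delta\epsilon m\to\infty$, where $\delta$ is constant or tends to 0. Fix $0<\lambda<1$. Eventually Large-Ball learns every concept with at most $(1-\lambda)e\epsilon m$ exceptions and none with at least $(1+\lambda)e\epsilon m$. If $N/(\epsilon m)\to\infty$, the logarithm of its coverage is therefore*
$$(e+o(1))\,\epsilon m\ln\frac N{\epsilon m}.$$

**Proof:** The error is the probability of the unseen exceptions. In the first case, Lemma 7 bounds its mean by $(1-\lambda)\epsilon$ and its variance by $e\epsilon/m$. The probability of failure is at most $e/(\lambda^2\epsilon m)\le\delta$.

In the second case, give $\lceil(1+\lambda)e\epsilon m\rceil$ exceptions probability $1/m$ each, and give the rest to one other instance. As in Theorem 1, a fraction $1/e+o(1)$ of these exceptions is unseen with probability tending to 1. The error then exceeds $\epsilon$. □

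In the range of Theorem 4, Large-Ball thus attains half of the optimal exponent. The next result identifies two senses in which it is nevertheless optimal.

**Corollary 1** *Let $\epsilon\le1/6$, $\delta\to0$ and $\delta\epsilon m\to\infty$.*

*(a) The largest radius of a ball that any algorithm learns in full is $(e+o(1))\epsilon m$.*

*(b) If $\ln(eN/m)=o(\ln(1/\epsilon))$, then $\ln\mathrm{Cov}=(e+o(1))\epsilon m\ln(1/\epsilon)$, and Large-Ball attains this.*

**Proof:** Part (b) follows from Theorems 2 and 5, and the lower bound in (a) follows from Theorem 5. For the upper bound, suppose that a ball of radius $\rho+7$ is learned, with $\rho$ as in (1). Apply (1), with $|W|=m$, to its members that agree with the center at $x_0$. The ratio $E_W/|C_W|$ is the mean number of exceptions of a member of $C_W$. Eventually $\rho+7\le0.46m$, so each layer of $C_W$ is at most $46/54$ times as large as the next. The mean is therefore at least $\rho+7-46/8>\rho$, a contradiction. □

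Almuallim and Dietterich count a concept toward the *coverage within a bias* only if all concepts preferred to it are also learned. By part (a), Large-Ball has the optimal exponent within the bias that prefers fewer exceptions. Multi-Cliques does better by learning only some of the concepts at twice the radius.

## 6 Coverage in Other Learning Models

Theorem 3 reduces learning to the problem of labeling $d$ instances, so it also applies in other models. In this section $0<\epsilon<1/2$ is fixed, $m\to\infty$ and $N/m\to\infty$.

### 6.1 Active Learning

An *active* learner knows $D$ and adaptively requests the labels of at most $m$ instances of positive probability. It must still succeed for every $D$.

**Theorem 6** *The logarithm of the maximal coverage of an active learner is*
$$(1+o(1))\,\frac m{1-2\epsilon}\ln\frac Nm.$$

**Proof:** Fix $0<\lambda<\epsilon/2$. Suppose that the learned class shatters $d=\lceil(1+\lambda)m/(1-2\epsilon)\rceil$ instances. Take $D$ uniform on them and label them at random. The labels that are not requested remain independent fair coins. With probability tending to 1, the error is at least $(d-m)/(2d)-o(1)>\epsilon$. Sauer's lemma now gives the upper bound.

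For the lower bound, let $s=\lfloor\lambda m\rfloor$, $m'=m-s$ and $d=\lfloor m'/(1-2\epsilon+4\lambda)\rfloor$. Run Locate on $s$ examples drawn from $D$. Since $d/s$ is bounded, a small enough constant $\gamma\le\lambda$ makes the defect at most $\lambda$ with probability at least $1-\delta/2$.

Request the labels of the $m'$ most probable instances marked "?", omitting any of probability 0. Guess the others independently. The guessed part of the core has probability at most $1-m'/d\le2\epsilon-4\lambda$, and each of its instances has probability at most $1/m'$. By Chebyshev's inequality, the error on the core is at most $\epsilon-\lambda$ with probability tending to 1. So $\mathcal C$ is learned. Now let $\lambda\to0$. □

### 6.2 Agnostic Learning

Here the examples come from an arbitrary distribution on $U\times\{0,1\}$, and the error of a concept is its probability of disagreeing with the label. An algorithm learns $c$ *agnostically* if, for every such distribution, its error exceeds that of $c$ by at most $\epsilon$ with probability at least $1-\delta$.

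On $d$ known instances, the optimal rule is a majority vote at each instance, as analyzed exactly in [Kontorovich and Pinelis 19]. We use a Poisson form of that analysis. Take a Poisson number of independent votes, with mean $u$, each correct with probability $(1+\theta)/2$. Let $w(u,\theta)$ be the probability that the majority is wrong, with ties broken by a coin. Let $\Psi$ be the least concave function on $[0,\infty)$ satisfying
$$\Psi(u)\ge u\,\theta\,w(u,\theta)\qquad\text{for all }u\ge0,\ 0\le\theta\le1.$$
By Lemma 8, there is a unique $\nu>0$ with $\Psi(\nu)=\epsilon\nu$.

**Theorem 7** *The logarithm of the maximal agnostic coverage is*
$$(1+o(1))\,\frac m\nu\ln\frac Nm.$$

**Proof:** Fix $0<\lambda<1/4$.

*Upper bound.* Let $\nu'=(1-\lambda)\nu$, so that $\Psi(\nu')>\epsilon\nu'$. Suppose that the learned class shatters $d=\lceil(1+\lambda)m/\nu'\rceil$ instances. A least concave majorant is a supremum over finite convex combinations. We can therefore assign to these instances pairs $(u_x,\theta_x)$, from a fixed finite list, such that
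$$T:=\sum_xu_x=(\nu'+o(1))d,\qquad\sum_xu_x\theta_x\,w(u_x,\theta_x)\ge\epsilon'T$$
for a constant $\epsilon'>\epsilon$.

Choose $c$ with uniformly random labels on these instances. Draw $x$ with probability $u_x/T$, and let its label agree with $c(x)$ with probability $(1+\theta_x)/2$. A Poisson sample of mean size $T$ contains $m$ examples with probability tending to 1. Give the first $m$ to the algorithm. Its error exceeds that of $c$ by
$$\frac1T\sum_xu_x\theta_x\mathbf 1_{h(x)\ne c(x)}.$$

Given the Poisson sample and the algorithm's coins, the values $c(x)$ are independent. Let $\pi_x$ be the conditional probability that the majority vote at $x$ is wrong. The vote selects a most probable value of $c(x)$, so $h(x)$ is wrong with conditional probability at least $\pi_x$. The displayed quantity thus has conditional variance $O(1/d)$ and conditional mean at least $\frac1T\sum_xu_x\theta_x\pi_x$. The terms of this last sum are independent, and it has mean at least $\epsilon'$ and variance $O(1/d)$. The algorithm therefore fails with probability tending to 1. So the VC dimension is less than $d$, and Sauer's lemma applies.

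*Lower bound.* Now let
$$\nu'=(1+\lambda)\nu,\qquad\epsilon'=\Psi(\nu')/\nu'<\epsilon,\qquad\xi=(\epsilon-\epsilon')/4,$$
$$T=(1-3\lambda)m,\qquad d=\lfloor T/\nu'\rfloor,\qquad s=\lfloor\lambda\xi^2m\rfloor.$$
Run Locate on every labeling of the first $s$ instances. Complete each of the at most $2^s$ results by majority votes at the instances marked "?", using a further Poisson sample of mean size $T$. Return the completion with the fewest mistakes on $\lfloor\lambda m\rfloor$ fresh examples. With probability tending to 1, this uses at most $m$ examples. By Hoeffding's inequality and a union bound, the error of the returned hypothesis is within $2\xi$ of that of the best completion, also with probability tending to 1.

Fix $c\in\mathcal C$, let $D$ be the distribution of the instances, and consider the labeling given by $c$. For a small enough constant $\gamma\le\lambda$, its defect is at most $\xi$ with probability at least $1-\delta/2$. Let $B$ be its core, and let $(1+\theta_x)/2$ be the probability of the likelier label at $x$. The error of its completion exceeds that of $c$ by at most the defect plus
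$$Y=\sum_{x\in B}D(x)\,\theta_x\,\mathbf 1_{\text{the vote at }x\text{ misses the likelier label}}.$$
Given $B$, the terms are independent. Jensen's inequality and Lemma 8 give
$$E[Y]\le\frac1T\sum_{x\in B}\Psi(TD(x))\le\frac dT\Psi(T/d)\le\epsilon',$$
$$\mathrm{Var}[Y]\le\sum_xD(x)^2\theta_x^2\,e^{-TD(x)\theta_x^2/2}\le\frac1T.$$
So $Y\le\epsilon'+\xi$ with probability tending to 1. The total excess error is then at most $\epsilon'+4\xi=\epsilon$, and $\mathcal C$ is learned. Letting $\lambda\to0$ in both bounds proves the theorem. □

### 6.3 Discussion

In each model the maximal coverage is $(N/m)^{(1+o(1))d^*}$, with $d^*$ as in Table 1.

Table 1: The Exponent of Maximal Coverage.

| Model | $d^*$ |
|---|---|
| PAC learning, $\epsilon\le1/6$ | $2e\epsilon m$ |
| Active learning | $m/(1-2\epsilon)$ |
| Agnostic learning | $m/\nu$ |

Three points can be drawn from these results:

1. Each upper bound uses only the difficulty of learning all concepts on a small set, together with Sauer's lemma. To first order in the exponent, nothing else limits the size of a learnable class.
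2. An active learner receives one bit per label, yet each label adds more than $\log_2(N/m)$ bits to the logarithm of its coverage, however small the fixed $\epsilon$ is.
3. The same construction is extremal in all three models.

## 7 Conclusion and Future Extensions

We have determined the leading term in the logarithm of the size of the largest distribution-free learnable class. Under the uniform distribution, memorization already attains the corresponding term for small samples. In the distribution-free model it attains half, and the optimum is reached by an algorithm that uses regularities among the examples to locate positive instances it has not seen.

The results are asymptotic. The constants in Theorem 3 are very large, and we do not propose Multi-Cliques as a practical algorithm. Its hypergraph has a short description but is obtained by an existence argument, so an explicit construction would be of interest.

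One range of parameters also remains open. When $\ln(1/\epsilon)$ and $\ln(N/m)$ are comparable, Theorem 2 interpolates between the two extremes settled here. We do not know whether it is tight there.

## Appendix

**Lemma 5** [Sauer 72], [Haussler et al. 94] *Let $C$ be a class of VC dimension at most $d$ on $N$ instances.*

*(a) If $1\le d\le N$, then $|C|\le(eN/d)^d$.*

*(b) At most $d|C|$ unordered pairs of members of $C$ differ at exactly one instance.*

**Lemma 6** (Standard tail bounds) *The mean of $t$ independent variables in $[0,1]$ differs from its expectation by more than $\eta$ with probability at most $2e^{-2t\eta^2}$* [Hoeffding 63]. *If $Z$ is Poisson with mean $z$, then $\Pr[Z\le z/2]\le e^{-z/8}$, and $\Pr[Z\ge j]\le z^j/j!\le(ez/j)^j$ for every integer $j\ge1$.*

**Lemma 7** *Let $|B|\le d$, and draw $m$ examples from $D$. The probability of the unseen part of $B$ has mean at most $d/(em)$ and variance at most $d/m^2$. If this part is labeled by pairwise independent fair coins, independent of the sample, the resulting error has mean at most $d/(2em)$ and variance at most $d/m^2$.*

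**Proof:** An instance of probability $p$ is unseen with probability $(1-p)^m\le e^{-mp}$. We have $pe^{-mp}\le1/(em)$ and $p^2e^{-mp}\le1/m^2$. Since $(1-p-p')^m\le(1-p)^m(1-p')^m$, the contributions of distinct instances have nonpositive covariance. The coins multiply the first and second moments of each contribution by $1/2$, and each covariance by $1/4$. Summing over $B$ gives all four bounds. □

**Lemma 8** *We have $w(u,\theta)\le e^{-u\theta^2/2}$. The function $\Psi$ is finite and nondecreasing, with $\Psi(0)=0$. The ratio $\Psi(u)/u$ is nonincreasing and takes every value in $(0,1/2)$ exactly once.*

**Proof:** Let $Z_+$ and $Z_-$ count the correct and incorrect votes. For $\theta<1$, put $y=\sqrt{(1+\theta)/(1-\theta)}$. Then
$$w(u,\theta)\le E\big[y^{Z_--Z_+}\big]=e^{-u(1-\sqrt{1-\theta^2})}\le e^{-u\theta^2/2}.$$
Also $w(u,1)=e^{-u}/2$, and $w\le1/2$ always. Hence
$$\tfrac12ue^{-u}\le\Psi(u)\le\min(u/2,\sqrt u\,).$$
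A nonnegative concave function on $[0,\infty)$ is nondecreasing. By concavity and these bounds, $\Psi(u)/u$ is continuous and nonincreasing, with limits $1/2$ at 0 and 0 at infinity. If it takes the same value at $u_1<u_2$, then $\Psi$ is linear on $[0,u_2]$, and that value must be $1/2$. □
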